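# Predictor-corrector interior-point algorithm solving feasible $P_*(\kappa)$-linear complementarity problems exactly in $\mathcal O\big(\sqrt{1+\kappa}\,n^{3/2}\log(2n(1+\kappa)\chi^*)\big)$ iterations

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The algorithm returns an exact solution and needs no strict complementarity.
- Its iteration bound does not depend on the right-hand side, a starting point or an accuracy.
- It follows the central paths of problems whose right-hand side is compressed adaptively.
- Every twice continuously differentiable AET function with positive derivative can be used.

**Abstract.** Illés, Rigó and Török proved that a predictor-corrector (PC) interior-point algorithm (IPA), based on a class of algebraically equivalent transformation (AET) functions, finds an $\epsilon$-solution of a $P_*(\kappa)$-linear complementarity problem (LCP) in $\mathcal O((1+\kappa)\sqrt n\log(n\mu^0/\epsilon))$ iterations from a well-centered point. For a larger class of AET functions we give a PC IPA that solves every feasible $P_*(\kappa)$-LCP exactly in $\mathcal O(\sqrt{1+\kappa}\,n^{3/2}\log(2n(1+\kappa)\chi^*))$ iterations. Here $\chi^*$ is the circuit imbalance of $[-M,\ I]$ after the best symmetric diagonal scaling of the problem's matrix $M$. We work in the real-number model and assume that $\kappa$ is known. Neither $\chi^*$ nor an interior point has to be given. An iteration uses two factorizations and $\mathcal O(\log(2+\kappa))$ back-solves. For linear programming, the exponent $5/2$ of $n$ in the bounds for layered least squares methods is lowered to $3/2$.

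*MSC:* 90C51, 90C33. *Keywords:* sufficient linear complementarity problems; predictor-corrector interior-point algorithm; algebraically equivalent transformations; circuit imbalance.

## 1. Introduction

Kojima et al. [2] introduced the $P_*(\kappa)$-matrices and extended IPAs to the corresponding LCPs. By a theorem of Väliaho [4], these classes together form the sufficient matrices of Cottle et al. [3]. The AET technique of Darvay [5] is a standard way of generating search directions for such algorithms. Illés, Rigó and Török [1] analysed a PC IPA for a whole class of AET functions. Their Theorem 4.6 gives the iteration bound
$$\mathcal O\big((1+\kappa)\sqrt n\,\log(n\mu^0/\epsilon)\big).\tag{1}$$

Two recent papers improve the dependence on $\kappa$. Ma, Végh and Vladu [6] reduce the duality gap by a constant factor in $\mathcal O(\min\{(1+\kappa)\sqrt n,\ \sqrt{1+\kappa}\,n^{9/8}\})$ Newton steps. E.-Nagy and Végh [7] combine an IPA with the ellipsoid method and replace $\kappa$ by its best value under row scalings. In both papers the cost of an exact solution grows with the bit length of the right-hand side $q$. The same is true of the rounding procedure in [8].

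For linear programming (LP), bounds that depend only on the matrix go back to Tardos [9]. The layered least squares IPA of Vavasis and Ye [10] needs $\mathcal O(n^{7/2}\log(n+\bar\chi))$ iterations, where $\bar\chi$ is a condition number of the constraint matrix. Dadush et al. [11] obtained $\mathcal O(n^{5/2}\log n\log(n+\bar\chi^*))$, where $\bar\chi^*$ is the best value of $\bar\chi$ under column scalings. Related exact methods are given in [12,13], and Tardos's theorem was extended to separable convex quadratic programs in [14]. For an LCP with integer $M$ and rational $q$ one may also shorten $q$ by the method of Frank and Tardos [15], but its bit-length guarantee is cubic in $n$.

We prove that every feasible $P_*(\kappa)$-LCP with known $\kappa$ can be solved exactly, in the real-number model, in
$$\mathcal O\big(\sqrt{1+\kappa}\;n^{3/2}\log(2n(1+\kappa)\chi^*)\big)$$
iterations. Under the assumptions of [1], the bound (1) improves to
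$$\mathcal O\Big(\sqrt{(1+\kappa)n}\;\min\big\{\log(2+n\mu^0/\epsilon),\ n\log(2n(1+\kappa)\chi^*)\big\}\Big).\tag{2}$$

The positive entries of a solution have at most $n$ different orders of magnitude, but these may be arbitrarily far apart. Layered least squares methods stay on one central path, and the analyses in [10,11] count events for pairs of variables. Our algorithm changes the problem instead. It cuts out of the right-hand side the ranges of magnitudes that appear to be empty, and restores parts of them when the iterates show that they are needed. We prove that this happens fewer than $2n$ times.

Several ingredients come from earlier work. Closing the gaps between the magnitudes in a vector is the idea of [15], where it is done once, by Diophantine approximation. Proximity arguments based on circuits, and the computation of a good scaling, follow [11,13]. The sign argument in Lemma 4.2 is the one behind condition (C) of [7, Theorem 1.4]. Taylor polynomials were used as predictors for sufficient LCPs in [16]. Lemma 3.5 uses a curve whose fibres over real parameters are real, a property studied in [19].

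Section 2 contains the definitions. Section 3 states the algorithm and analyses its steps. The complexity bound is proved in Section 4, and Section 5 lists limitations and open questions.

## 2. Algebraically equivalent transformations and compressed right-hand sides

### 2.1. $P_*(\kappa)$-linear complementarity problems

Operations on vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, put $A=[-M,\ I]$ and $p=(x,s)\in\mathbb R^{2n}$. The problem is
$$Ap=q,\qquad p\ge0,\qquad xs=0.\tag{LCP}$$
Its feasible set is $\mathcal F=\{p\ge0:Ap=q\}$. The two halves of any $z\in\mathbb R^{2n}$ are denoted by $z_x,z_s$, and $\bar k=k\pm n$ is the index complementary to $k$.

**Definition 2.1** ([2])**.** Let $\kappa\ge0$ and $\eta(t)=t+4\kappa\max\{t,0\}$. Then $M$ is a $P_*(\kappa)$-matrix if $\sum_{i=1}^n\eta(z_iz_{\bar i})\ge0$ for all $z\in\ker A$.

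From now on $M$ is such a matrix and $K=\sqrt{1+2\kappa}$. If $\mathcal F\ne\emptyset$, then (LCP) has a solution [3,4]. The next two estimates are standard.

**Lemma 2.1.** (i) *If $p,\hat p\ge0$ and $Ap=A\hat p$, then $\sum_{k=1}^{2n}\hat p_kp_{\bar k}\le(1+4\kappa)(x^Ts+\hat x^T\hat s)$.*

(ii) *Let $p>0$, $xs\ge0.95\mu e$ with $\mu>0$, and $\frac12p\le\tilde p\le\frac32p$. Then the system $Az=0$, $\tilde sz_x+\tilde xz_s=r$ has a unique solution, and $\|z/p\|\le4K\|r\|/\mu$.*

**Proof.** (i) Apply Definition 2.1 to $p-\hat p$ and use $(x_i-\hat x_i)(s_i-\hat s_i)\le x_is_i+\hat x_i\hat s_i$.

(ii) Put $u=\sqrt{\tilde s/\tilde x}\,z_x$ and $v=\sqrt{\tilde x/\tilde s}\,z_s$. Since $u_iv_i\le(u_i+v_i)^2/4$, Definition 2.1 gives $u^Tv\ge-\kappa\|u+v\|^2$. Hence
$$\tfrac{0.95\mu}{3}\|z/p\|^2\le\|u\|^2+\|v\|^2\le K^2\|u+v\|^2\le\tfrac{4K^2}{0.95\mu}\|r\|^2 .$$
This proves the estimate and shows that the square system is nonsingular. □

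A nonzero vector of $\ker A$ with inclusionwise minimal support is called *elementary*. The *circuit imbalance* $\chi=\chi(M)$ is the largest ratio $|g_k/g_l|$ of two nonzero entries of an elementary vector $g$. We put $\chi^*=\inf_D\chi(DMD)$, where $D$ runs over the positive diagonal matrices.

A *basis* is a set $J$ of $n$ indices with $A_J$ nonsingular. Its tableau $T=A_J^{-1}A$ has rows indexed by $J$. We use three facts.

- Each nonbasic column of $T$ defines an elementary vector, so $|T_{kl}|\le\chi$.
- A *greedy basis* of $p>0$ is obtained by scanning the columns in nonincreasing order of $p_k$ and keeping those that are independent of the earlier ones. For this basis, $T_{kl}\ne0$ implies $p_l\le p_k$.
- Every $d\in\ker A$ has a *conformal decomposition* [17]. This is a sum $d=\sum_ig^i$ of at most $2n$ elementary vectors such that $g^i_kd_k>0$ whenever $g^i_k\neq0$. Carathéodory's procedure finds one in $\mathcal O(n^4)$ operations.

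### 2.2. The class of AET functions

**Definition 2.2.** A function $\varphi$ with $\varphi'>0$ on $[\frac12,\frac32]$ is *admissible* if there is a constant $c_\varphi\ge0$ such that
$$\left|\frac{\varphi(1)-\varphi(t)}{\varphi'(t)}-(1-t)\right|\le c_\varphi(1-t)^2\qquad\text{for }\tfrac12\le t\le\tfrac32 .$$

Conditions AETa and AETb of [1, Proposition 2.1] imply this with $c_\varphi=c_1^2\max\{1,c_2\}$, so every function of the class in [1] is admissible. By Taylor's theorem, so is every $C^2$ function with $\varphi'>0$. This includes $\sqrt t/(2(1+\sqrt t))$, which is excluded in [1]. Constants in $\mathcal O(\cdot)$ may depend on $c_\varphi$.

### 2.3. Compressed right-hand sides

A *gap set* is a bounded open set $G\subset(0,\infty)$ with finitely many components, one of which has left endpoint $0$. The components are the *gaps*. With the logarithmic length $\ell(E)=\int_E du/u$, define
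$$\psi_G(u)=u\exp\ell\big(G\cap(u,\infty)\big)\quad(u>0),\qquad\psi_G(0)=0,\qquad\psi_G(-u)=-\psi_G(u).$$
The same formula makes $\psi_\emptyset$ the identity.

On $(0,\infty)$ the function $\psi_G$ is continuous and nondecreasing, and $\psi_G(u)/u$ is nonincreasing. It is proportional to $u$ on every interval disjoint from $G$. On a gap $(\alpha,\beta)$ it has the constant value $a=\psi_G(\beta)$, called the *level* of the gap. If $Ab=q$, we call $A\psi_G(b)$ a *compressed right-hand side*.

Let $H\subseteq G$ be a gap set or the empty set, and put
$$\rho(t)=\exp\big(-\ell(\{u\in G\setminus H:\psi_G(u)\ge t\})\big),\qquad\rho_0=\exp(-\ell(G\setminus H)).$$
The function $\rho$ is nondecreasing, has values in $[\rho_0,1]$, and is constant on intervals that contain no level of $G$. The ratio $\psi_H/\psi_G$ is nondecreasing on $(0,\infty)$, and the definitions give
$$\rho(\psi_G(u))\le\frac{\psi_H(u)}{\psi_G(u)}\le\rho(t)\qquad\text{for }u>0,\ t>\psi_G(u).\tag{3}$$

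If $Ap=A\psi_G(b)$, take a conformal decomposition $p-\psi_G(b)=\sum_ig^i$. The *transfer of $p$ to $H$* is
$$\hat p=\psi_H(b)+\sum_i\rho(\|g^i\|_\infty)\,g^i .$$
It satisfies $A\hat p=A\psi_H(b)$.

## 3. New predictor-corrector interior-point algorithm for solving $P_*(\kappa)$-LCPs exactly

Until Theorem 4.5 we assume that a number $X\ge\chi$ is known. The parameters are
$$\tau=\frac1{20(c_\varphi+10K^2)},\qquad\theta=\frac1{3000K\sqrt n},\qquad m=\Big\lceil\log_2\frac1\tau\Big\rceil,\qquad Z=\frac{10nX}{\tau}.$$
Thus $Z\ge2000nK^2\chi$. The proximity measure and the neighbourhood are
$$\delta(p,\mu)=\|xs/\mu-e\|,\qquad\mathcal N(\mu)=\{p>0:\delta(p,\mu)\le\tau\}.$$
No right-hand side is prescribed in $\mathcal N(\mu)$. Its points satisfy $0.95\mu e\le xs\le1.05\mu e$.

An *iteration from $(p,\mu)$ with target $(q^+,\mu^+)$* consists of two steps. The corrector step is the full AET Newton step used in [1]:
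$$A\Delta p=0,\qquad s\Delta x+x\Delta s=a_\varphi:=\mu\,\frac{\varphi(e)-\varphi(xs/\mu)}{\varphi'(xs/\mu)},\qquad p^c=p+\Delta p.$$
The predictor step solves $m$ systems with a common matrix,
$$\begin{aligned}Az^1&=q^+-Ap,& s^cz^1_x+x^cz^1_s&=(\mu^+-\mu)e,\\ Az^j&=0,& s^cz^j_x+x^cz^j_s&=-\textstyle\sum_{i=1}^{j-1}z^i_xz^{j-i}_s\qquad(2\le j\le m),\end{aligned}\tag{4}$$
and returns $p^+=p^c+z^1+\dots+z^m$.

For the current vectors $p$ and $b$ of the algorithm we write
$$\omega(t)=\max\{|b_k|:p_k\le t\},\qquad\text{with }\max\emptyset=0 .$$

**Definition 3.1.** A gap with level $a$ is *$(i,j)$-clear* if $p_k\le Z^ia$ implies $|\psi_G(b_k)|\le Z^{-j}a$ for every $k$. The triple $(p,b,G)$ has *type $(c;i,j)$* if all gaps are $(i,j)$-clear and
$$p>0,\qquad Ab=q,\qquad Ap=A\psi_G(b),\qquad|\psi_G(b)|\le Z^cp .$$

Thus a gap is clear when the variables near or below its level carry only negligible entries of $\psi_G(b)$.

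---

**Algorithm 3.1.** PC IPA with compressed right-hand sides.

**Input:** an admissible $\varphi$; the data $M,q$; the bounds $\kappa,X$; a positive $p^0\in\mathcal F$ and $\mu^0>0$ with $\delta(p^0,\mu^0)\le\frac34\tau$.

Put $p:=p^0$, $b:=p^0$, $\mu:=\mu^0$ and $G:=(0,\,Z^{-5}\min_kp^0_k)$. Repeat the following *round*.

1. *(Basis step.)* Let $J$ be a greedy basis of $p$. Put $b_J:=A_J^{-1}q$ and $b_k:=0$ for $k\notin J$. Then put $p_J:=p_J+\psi_G(b_J)-A_J^{-1}Ap$.
2. *(Stopping test.)* If $2Z\sqrt\mu$ is at most the lowest level of $G$, return the transfer of $p$ to $\emptyset$.
3. *(Splitting.)* Obtain $G^+$ from $G$ as follows. Replace each gap $(\alpha,\beta)$ that is not $(6,6)$-clear by
$$(Z^{24}\alpha,\ Z^{-24}\beta)\setminus[Z^{-24}\gamma,\ Z^{24}\gamma],\qquad\text{where }\gamma=\omega(Z^{12}\psi_G(\beta)).$$
4. *(Corrector and predictor steps.)* Choose gap sets $G=H_0\supseteq\dots\supseteq H_R=G^+$ and numbers $\mu=\mu_0\ge\dots\ge\mu_R=\mu/Z$ with $\ell(H_{j-1}\setminus H_j)\le\theta$ and $\mu_j\ge(1-\theta)\mu_{j-1}$. For $j=1,\dots,R$, replace $p$ by the result of the iteration from $(p,\mu_{j-1})$ with target $(A\psi_{H_j}(b),\mu_j)$.
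5. *(Update.)* Put $G:=G^+$ and $\mu:=\mu/Z$.

---

A gap that is not $(6,6)$-clear has $\gamma>0$, so $G^+$ is again a gap set. A split leaves at most two gaps and removes at most three intervals, of total logarithmic length at most $96\log Z$. In step 4 we remove these intervals in pieces whose endpoints have ratio $1+\theta$, with a shorter last piece if necessary. A round with $\sigma$ splits therefore needs
$$R=\mathcal O\big((1+\sigma)\,\theta^{-1}\log Z\big)\tag{5}$$
iterations. Also, two different gaps of $G$ are always separated by a factor of at least $Z^{48}$.

### 3.1. Analysis of the steps

#### 3.1.1. Corrector step

**Lemma 3.1.** *If $p\in\mathcal N(\mu)$, then $\|\Delta p/p\|\le1/40$ and $\delta(p^c,\mu)\le\tau/20$.*

**Proof.** Let $\delta=\delta(p,\mu)$. Definition 2.2 gives $\|a_\varphi-(\mu e-xs)\|\le c_\varphi\mu\delta^2$, so $\|a_\varphi\|\le1.05\mu\delta$. By Lemma 2.1(ii), $\|\Delta p/p\|\le4.2K\delta\le1/40$. Hence
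$$\|\Delta x\Delta s\|\le1.05\mu\cdot\tfrac12\|\Delta p/p\|^2\le10K^2\mu\delta^2 .$$
Since $x^cs^c=xs+a_\varphi+\Delta x\Delta s$, we get $\delta(p^c,\mu)\le(c_\varphi+10K^2)\delta^2\le\tau/20$. □

#### 3.1.2. Technical lemmas

The first lemma shows that a transfer preserves nonnegativity.

**Lemma 3.2.** *Let $(p,b,G)$ have type $(3;1,5)$, and let $\hat p$ be the transfer of $p$ to $H$. Then for all $k$:*

(i) $\frac12\rho(p_k/Z)\,p_k\le\hat p_k\le2\rho(Zp_k)\,p_k$;

(ii) $|\hat p_k-p_k|\le2(1-\rho_0)\,p_k$;

(iii) $p_k|\psi_H(b_k)|\le2\hat p_k|\psi_G(b_k)|$.

**Proof.** The sum $p_k=\psi_G(b_k)+\sum_ig^i_k$ has at most $2n+1$ terms. We obtain $\hat p_k$ by multiplying each nonzero term by a factor in $[\rho_0,1]$.

*Case 1: no level lies in $[p_k/Z,\,Z^4p_k]$.* If $g^i_k\ne0$, then $\|g^i\|_\infty\le2\chi Z^3p_k\le Z^4p_k$. Together with (3), this shows that every factor is at most $\rho(p_k)$, with equality for the terms of modulus at least $p_k/Z$. Therefore
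$$|\hat p_k-\rho(p_k)p_k|\le\frac{2n+1}Z(\rho(p_k)-\rho_0)p_k\le\tfrac12(\rho(p_k)-\rho_0)p_k .$$
All three claims follow.

*Case 2: some level $a$ lies in that interval.* Then $p_k\le Za$, so $|\psi_G(b_k)|\le Z^{-5}a\le p_k/Z$. Hence all $g^i_k$ are nonnegative, and the moduli of the terms add up to at most $2p_k$. This gives (ii). It also gives $\|g^i\|_\infty\le Zp_k$ whenever $g^i_k\ne0$, and thus the upper bound in (i).

Put $\rho_1=\rho(2p_k/Z)$. The terms $g^i_k\ge2p_k/Z$ have factors at least $\rho_1$. By (3), the term $\psi_G(b_k)$ has a factor at most $\rho_1$. So
$$\hat p_k\ge\rho_1\big(1-(4n+2)/Z\big)p_k\ge\tfrac12\rho_1p_k ,$$
which gives the lower bound in (i), and (iii). □

The next lemma controls all points of a round at once, so that no losses accumulate during step 4.

**Lemma 3.3.** *Let $(p,b,G)$ have type $(1;3,5)$ with $p\in\mathcal N(\mu)$. Let $H\subseteq G$ be a gap set, and let $p'\in\mathcal N(\mu')$ satisfy $Ap'=A\psi_H(b)$, where $\mu/Z\le\mu'\le\mu$. If a gap $(\alpha,\beta)$ of $G$ is $(i,j)$-clear for $(p,b,G)$, with $i,j\ge1$, then*
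$$p'_k\le Z^{i-2}\psi_H(\beta)\quad\Longrightarrow\quad|\psi_H(b_k)|\le Z^{-j}\psi_H(\alpha).\tag{6}$$
*Moreover, $(p',b,H)$ has type $(3;1,5)$.*

**Proof.** Let $\hat p$ be the transfer of $p$ to $H$. By Lemma 3.2 we have $0\le\hat p\le2p$, so $\hat x^T\hat s\le4.2n\mu$. Lemma 2.1(i) yields
$$\frac{\hat p_k}{p'_k}=\frac{\hat p_kp'_{\bar k}}{p'_kp'_{\bar k}}\le\frac{2K^2\cdot5.25\,n\mu}{0.95\mu/Z}\le\frac{Z^2}2 .$$
With Lemma 3.2(i) and (iii) we obtain
$$p'_k\ge Z^{-2}\rho(p_k/Z)\,p_k,\qquad|\psi_H(b_k)|\le2Z\hat p_k\le Z^3p'_k .$$

Let $a=\psi_G(\beta)$. If $p_k>Z^ia$, then $\rho(p_k/Z)\ge\psi_H(\beta)/a$ by (3), and so $p'_k>Z^{i-2}\psi_H(\beta)$. The premise of (6) therefore forces $p_k\le Z^ia$, and hence $|\psi_G(b_k)|\le Z^{-j}a$. Either $b_k=0$, or $0<|b_k|<\alpha$. In the second case (6) follows because $\psi_H/\psi_G$ is nondecreasing.

A gap of $H$ inside $(\alpha,\beta)$ has its level in $[\psi_H(\alpha),\psi_H(\beta)]$. By (6) with $(i,j)=(3,5)$, it is $(1,5)$-clear. □

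We now show that compression almost commutes with the basis step.

**Lemma 3.4.** *Suppose that before the basis step the triple has type $(3;4,6)$ and $\delta(p,\mu)\le\frac34\tau$. Then after the step it has type $(1;3,5)$ and $p\in\mathcal N(\mu)$. Each $p_k$ changes by at most $p_k/Z$.*

**Proof.** Let $p,b$ be the old vectors, $b^+$ the new value of $b$, and $T$ the greedy tableau. Fix $k\in J$. We have
$$b^+_k=\sum_lT_{kl}b_l,\qquad d_k:=(A_J^{-1}Ap)_k=\sum_lT_{kl}p_l=\sum_lT_{kl}\psi_G(b_l),$$
and only indices with $p_l\le p_k$ contribute. We claim that $|\psi_G(b^+_k)-d_k|\le p_k/Z$.

Note that $\psi_G(\lambda u)\le\lambda\psi_G(u)$ for $\lambda\ge1$ and $u\ge0$. Since the gaps are $(4,6)$-clear, for every level $a$ we get
$$p_k\le Z^4a\quad\Longrightarrow\quad|\psi_G(b_k^+)|,\ |d_k|\le2n\chi Z^{-6}a.\tag{7}$$
Consider the interval $I=[Z^{-2}p_k,\,Z^4p_k]$.

- If $I$ contains a level, then (7) bounds the difference by $4n\chi Z^{-2}p_k$.
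- If $I$ lies below the lowest level $a_0$, then every contributing $b_l$ has $|\psi_G(b_l)|<a_0$ and is therefore zero. The difference vanishes.
- Otherwise there is $\lambda>0$ with $\psi_G(u)=\lambda u$ whenever $\lambda u\in I$. Then $|\psi_G(u)-\lambda u|\le Z^{-2}p_k$ whenever $\lambda|u|\le Z^4p_k$. The contributing entries satisfy $\lambda|b_l|\le Z^3p_k$, so $\lambda|b_k^+|\le Z^4p_k$. The difference is at most $(2n\chi+1)Z^{-2}p_k$.

This proves the claim. The new point $p^+$ satisfies $Ap^+=A\psi_G(b^+)$ and
$$\delta(p^+,\mu)\le\tfrac34\tau+2.2\sqrt n/Z\le\tau .$$
Also $|\psi_G(b_k^+)|\le(2n\chi+1)p_k\le Zp_k^+$. Finally, $p_k^+\le Z^3a$ implies $p_k\le Z^4a$, so (7) shows that all gaps are $(3,5)$-clear. □

#### 3.1.3. Predictor step

We use two classical facts from complex analysis [18].

- *Minimum principle.* Let $\Sigma\subset\mathbb C^{d+1}$ be the common zero set of $d$ polynomials, and let $B$ be a closed ball meeting $\Sigma$. A function on $\Sigma\cap B$ that is locally the real part of a holomorphic function attains its minimum on $\partial B$.
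- *Rouché's theorem.* Suppose that a continuous one-parameter family of holomorphic maps $\mathbb C^d\to\mathbb C^d$ has no zeros on the boundary of a ball. Then the number of zeros inside, counted with multiplicity, is constant. A zero has multiplicity one exactly when the Jacobian is nonsingular there.

**Lemma 3.5.** *Let $p\in\mathcal N(\mu)$ and $(1-\theta)\mu\le\mu^+\le\mu$. Suppose that $q^+=A(p+h)$ for some $h$ with $|h|\le2\theta p$. Then the iteration with target $(q^+,\mu^+)$ gives $p^+>0$ with $Ap^+=q^+$ and $\delta(p^+,\mu^+)\le\frac34\tau$.*

**Proof.** Write $\|z\|_c=\|z/p^c\|$ and $r=(\mu^+-\mu)e$. By Lemma 3.1, $|h|\le3\theta p^c$. For real $v$ with $\|v\|_c\le\frac12$, let $w(v)$ solve
$$Aw=Ah,\qquad(s^c+v_s)w_x+(x^c+v_x)w_s=r .$$
Lemma 2.1(ii), applied to $w(v)-h$, gives
$$\|w(v)\|_c\le4K(1+9.45)\theta\sqrt n+3\theta\sqrt{2n}\le50K\theta\sqrt n=\tfrac1{60}.$$

Let $\Sigma$ be the set of $(z,\zeta)\in\mathbb C^{2n}\times\mathbb C$ with
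$$Az=60\zeta Ah,\qquad(x^c+z_x)(s^c+z_s)=x^cs^c+60\zeta r .$$
Suppose $(z,\zeta)\in\Sigma$ and $\|\operatorname{Re}z\|_c\le\frac12$. Taking imaginary parts gives $\operatorname{Im}z=60(\operatorname{Im}\zeta)\,w(\operatorname{Re}z)$. If $\zeta$ is real, then $z$ is real and $z=60\zeta\,w(z/2)$. Hence
$$\|\operatorname{Im}z\|_c\le|\operatorname{Im}\zeta|,\qquad\text{and}\qquad\|z\|_c\le|\zeta|\ \text{ if }\zeta\in\mathbb R.\tag{8}$$

We claim that no $(z_0,\zeta_0)\in\Sigma$ has $\|z_0\|_c=\frac13$ and $|\zeta_0|\le\frac1{30}$. Suppose otherwise, and put $v_0=\operatorname{Re}z_0$. By (8), $0.3\le\|v_0\|_c\le\frac13$. The ball
$$B=\{(z,\zeta):\|z-v_0\|_c^2+|\zeta|^2\le\tfrac1{36}\}$$
contains $(z_0,\zeta_0)$, and (8) holds on $\Sigma\cap B$. A point of $\Sigma\cap B$ with real $\zeta$ would give $\|v_0\|_c\le\|z-v_0\|_c+|\zeta|\le\sqrt2/6<0.3$. So $\operatorname{Im}\zeta\ne0$ on $\Sigma\cap B$, and there the function
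$$F=\|\operatorname{Re}z-v_0\|_c^2-\|\operatorname{Im}z\|_c^2+\operatorname{Re}(\zeta^2)+\tfrac23|\operatorname{Im}\zeta|$$
is locally the real part of a polynomial. On $\Sigma\cap\partial B$, (8) gives
$$F\ge\tfrac1{36}-4|\operatorname{Im}\zeta|^2+\tfrac23|\operatorname{Im}\zeta|\ge\tfrac1{36}.$$
But $F(z_0,\zeta_0)\le\frac1{900}+\frac1{45}<\frac1{36}$. This contradicts the minimum principle and proves the claim.

For $\zeta=0$, the only solution with $\|z\|_c\le\frac13$ is $z=0$, by (8). It is simple by Lemma 2.1(ii). Put $t=60\zeta$. By Rouché's theorem, for each $|t|\le2$ there is exactly one solution $z(t)$ with $\|z(t)\|_c<\frac13$, and it is simple. So $z(t)$ is holomorphic, and comparing coefficients shows that its Taylor coefficients solve (4).

Cauchy's estimate gives $\|z^j\|_c\le2^{-j}/3$. Thus $\|p^+-p^c\|_c\le\frac13$, so $p^+>0$. Clearly $Ap^+=q^+$. The points $p^+$ and $p^c+z(1)$ both lie between $0$ and $\frac43p^c$, and their distance in $\|\cdot\|_c$ is at most $\tau/3$. Therefore
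$$\|x^+s^+-\mu^+e\|\le\|x^cs^c-\mu e\|+1.05\mu\cdot\tfrac43\sqrt2\cdot\tfrac\tau3\le0.72\,\tau\mu\le\tfrac34\tau\mu^+ .\qquad\square$$

## 4. Complexity bound

**Lemma 4.1.** *Algorithm 3.1 is well defined. After each basis step the triple has type $(1;3,5)$ and $p\in\mathcal N(\mu)$. If the algorithm stops, its output solves* (LCP).

**Proof.** We show by induction that every round starts with type $(3;4,6)$ and $\delta\le\frac34\tau$. Initially $\psi_G(b)=b=p$, and all $p_k$ exceed $Z^4$ times the only level, so this holds. Lemma 3.4 then gives the assertion about the basis step.

In step 4, suppose that the current point $p'$ lies in $\mathcal N(\mu_{j-1})$ and satisfies $Ap'=A\psi_{H_{j-1}}(b)$. By Lemma 3.3, $(p',b,H_{j-1})$ has type $(3;1,5)$. By Lemma 3.2(ii), the transfer of $p'$ to $H_j$ differs from $p'$ by at most $2\theta p'$. So Lemma 3.5 applies. It gives the same two properties for the next point, together with $\delta\le\frac34\tau$. This transfer is needed only in the proof.

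It remains to show that the gaps of $G^+$ are $(4,6)$-clear at the end of the round. For a gap that was not split, use (6) with $(i,j)=(6,6)$. A gap created by splitting $(\alpha,\beta)$ has a level $a'$ with
$$Z^{24}\psi_{G^+}(\alpha)\le a'\le Z^{-24}\psi_{G^+}(\beta),$$
so (6) with $(i,j)=(3,5)$ suffices.

The output $\hat p$ satisfies $A\hat p=Ab=q$, and $\hat p\ge0$ by Lemma 3.2(i). By the stopping test, each complementary pair contains an index $k$ for which $Zp_k$ is at most the lowest level. The lowest gap has infinite logarithmic length. Hence $\rho(Zp_k)=0$, and $\hat p_k=0$. □

To count the splits, fix any solution $p^*$ of (LCP) and put $\omega^*(t)=\max\{p_k^*:p_k\le t\}$. The iterate $p$ belongs to a compressed problem, while $p^*$ solves the original one. The next lemma links the two.

**Lemma 4.2.** *After each basis step, $\omega(t)\le Z\omega^*(Zt)$ and $\omega^*(t)\le Z^2\omega(Z^5t)$ for all $t>0$.*

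**Proof.** For $k\in J$ we have $b_k=\sum_lT_{kl}p^*_l$. By Lemma 3.4, $T_{kl}\ne0$ implies $p_l\le2p_k$. This gives the first inequality.

For the second, fix $k$ and put
$$S_1=\{l:p_l\le Z^3p_k\},\qquad S_2=\{l:p_l\le Z^5p_k\},\qquad\nu=\omega(Z^5p_k).$$
We must show that $p_k^*\le Z^2\nu$.

*A positive feasible point.* Choose $H=(0,\varepsilon)\subseteq G$ with $\varepsilon$ smaller than every nonzero $|b_l|$. Then $\psi_H(b)=b$ and $\rho_0>0$. So the transfer $\hat p$ of $p$ to $H$ is a positive point of $\mathcal F$, and Lemma 3.2(i) gives
$$p_l\ge Z^2p_j\quad\Longrightarrow\quad\hat p_l\ge Z\hat p_j.\tag{9}$$

*A feasible point that is small on $S_1$.* We construct $p^\circ\in\mathcal F$ with $p^\circ_l\le Z\nu$ for $l\in S_1$. Let $u=\max_{j\in S_1}\hat p_j$. If $u\le\nu$, take $p^\circ=\hat p$.

Otherwise decompose $\hat p-b=\sum_ig^i$ conformally. Call $g^i$ *large* if its support meets $S_1$ and all its nonzero entries exceed $\nu$ in modulus. Scale each large vector down until its smallest entry on the original support has modulus $\nu$. Let $p^\circ$ be $b$ plus the modified sum, so that $Ap^\circ=q$.

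- Let $l\in S_2$ lie in the support of a large vector. Since $\hat p_l-b_l\ge-\nu$, all $g^i_l$ are nonnegative, and $p_l^\circ\ge b_l+\nu\ge0$. The other coordinates in $S_2$ are unchanged.
- Each large vector has entries of modulus at most $2\chi u$. So a coordinate $l\notin S_2$ changes by at most $4n\chi u$, which is at most $\hat p_l$ by (9).
- For $l\in S_1$, each modified term has modulus at most $\chi\nu$. So $p_l^\circ\le(2n\chi+1)\nu\le Z\nu$.

*The sign argument.* Suppose that $p_k^*>Z^2\nu$. A conformal decomposition of $p^*-p^\circ$ contains a vector $g$ with $g_k\ge p_k^*/(4n)$. All nonzero entries of $g$ then exceed $Z\nu$ in modulus. If $g_l<0$, then $|g_l|\le p^\circ_l$, so $l\notin S_1$. That is,
$$g_l<0\quad\Longrightarrow\quad p_l>P:=Z^3p_k .$$
Since $p^*_{\bar k}=0$, a conformal decomposition of $p^*-\hat p$ contains a vector $f$ with $f_{\bar k}\le-\hat p_{\bar k}/(2n)$. If $f_l<0$, then $\hat p_l\ge|f_l|>\hat p_{\bar k}/Z$. By (9),
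$$f_l<0\quad\Longrightarrow\quad p_l>Q:=Z^{-2}p_{\bar k}.$$

Positive entries of $g$ and $f$ occur only in the support of $p^*$, which contains no complementary pair. Moreover $PQ\ge0.95Z\mu>p_lp_{\bar l}$ for every $l$. Hence $g_lf_{\bar l}\le0$ for all $l$, and $g_kf_{\bar k}<0$.

If $P\ge Q$, the same reasoning gives $g_lg_{\bar l}\le0$ for all $l$, and we put $z=\lambda g+f$. If $P<Q$, it gives $f_lf_{\bar l}\le0$ for all $l$, and we put $z=g+\lambda f$. In both cases $z\in\ker A$. As $\lambda\to\infty$, all products $z_lz_{\bar l}$ stay bounded above, while $z_kz_{\bar k}\to-\infty$. This contradicts Definition 2.1. □

Let $\mathcal B$ be the set obtained by rounding the positive entries of $p^*$ up to integer powers of $Z$. Its size $N=|\mathcal B|$ is at most $n$.

**Lemma 4.3.** *Algorithm 3.1 performs at most $\max\{2N-1,0\}$ splits.*

**Proof.** Associate with a gap $(\alpha,\beta)$ the set $\mathcal B\cap(Z^{-7}\alpha,\,Z^{22}\beta]$. Suppose that this gap is split, and let $a$ be its level.

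The function $\psi_G$ is proportional to $u$ on $[\beta,Z^{48}\beta]$, and also on $[Z^{-48}\alpha,\alpha]$ if $\alpha>0$. Since the gap is not $(6,6)$-clear, this gives $\omega(Z^6a)>Z^{-6}\alpha$. Since $|\psi_G(b)|\le Zp$, it also gives $\omega(Z^{18}a)\le Z^{19}\beta$.

Put $y_1=\omega^*(Z^7a)$ and $y_2=\omega^*(Z^{13}a)$, and recall that $\gamma=\omega(Z^{12}a)$. Lemma 4.2 yields
$$Z^{-7}\alpha<y_1\le y_2\le Z^{21}\beta,\qquad y_1\le Z^2\gamma,\qquad y_2\ge\gamma/Z .$$
Both numbers are positive entries of $p^*$. So the set of the gap contains an element that is at most $Z^3\gamma$ and an element that is at least $\gamma/Z$. These two may coincide.

A new gap above $\gamma$ has left endpoint at least $Z^{24}\gamma$, so its set misses the first element. A new gap below $\gamma$ has right endpoint at most $Z^{-24}\gamma$, so its set misses the second. The sets of the new gaps are therefore proper subsets of the old set, and they are disjoint.

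A gap with an empty set is never split. By induction on $j\ge1$, a gap whose set has $j$ elements undergoes, together with its descendants, at most $2j-1$ splits. □

**Proposition 4.4.** *Algorithm 3.1 returns a solution of* (LCP) *after*
$$\mathcal O\left(\sqrt{(1+\kappa)n}\,\Big((N+1)\log Z+\log\frac{\sqrt{\mu^0}}{\min_kp^0_k}\Big)\right)$$
*iterations.*

**Proof.** Let $G^0=(0,\beta_0)$ be the initial gap set. The lowest level of $G$ equals $\beta_0\exp(-\ell(G^0\setminus G))$. By Lemma 4.3 it is at least $Z^{-192N-5}\min_kp_k^0$. Each round divides $\sqrt\mu$ by $\sqrt Z$. So the stopping test succeeds after
$$\mathcal O\big(N+1+\log_Z(\sqrt{\mu^0}/\min\nolimits_kp_k^0)\big)$$
rounds. Sum (5) over the rounds and apply Lemmas 4.1 and 4.3. □

We now remove the starting point and the input $X$, and pass from $\chi$ to $\chi^*$. In our model, real arithmetic, comparisons, square roots and evaluations of $\varphi$ and $\varphi'$ have unit cost.

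**Theorem 4.5.** *Let $\varphi$ be admissible, let $M$ be a $P_*(\kappa)$-matrix with known $\kappa$, and let $\mathcal F\ne\emptyset$.*

(i) *An exact solution of* (LCP) *can be computed, without a given starting point or knowledge of $\chi^*$, in*
$$\mathcal O\big(\sqrt{1+\kappa}\;n^{3/2}\log(2n(1+\kappa)\chi^*)\big)$$
*iterations. The total number of operations is at most this bound times $\mathcal O(n^3+n^2m+nm^2)$, where $m=\mathcal O(\log(2+\kappa))$.*

(ii) *If $\varphi$ and the starting data $(x^0,s^0,\mu^0)$ satisfy the assumptions of* [1, Theorem 4.6]*, then a point of $\mathcal F$ with $x^Ts\le\epsilon$ can be computed within the iteration bound* (2).

**Proof.** (i) If $q=0$, then $p=0$ is a solution. Let $q\neq0$.

*Starting point.* Assume first that $X\ge\chi$ is known. We use the embedding of [2],
$$s=Mx+y+q,\qquad u=2Ue-x,\qquad xs=0,\qquad yu=0,\qquad x,y,s,u\ge0,$$
with $U=nX\|q\|_\infty$. This is an LCP of size $2n$, and we compute $Z$ for that size.

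On its kernel, the two products with index $i$ add up to $x_i(Mx)_i$. Since $\eta$ is subadditive, the new matrix is $P_*(\kappa)$. Its circuit imbalance is at most $\chi$. Indeed, an elementary vector with $s_i,y_i\ne0$ is supported on these two coordinates, which are equal. For any other elementary vector, $(x,s-y)$ is elementary in $\ker A$, and its nonzero entries have the same set of moduli.

The original problem has a solution, hence a basic one $p^*$. The matrix $A_J^{-1}$ is part of the tableau, so $\|p^*\|_\infty\le U$. Thus the embedding has a solution with $y=0$ and $u>0$. By Lemma 2.1(i), all of its solutions have $y=0$, and so they solve (LCP).

Start from $x=u=Ue$, $y=Z^2Ue$ and $\mu^0=Z^2U^2$. Since $|M_{ij}|\le\chi$, we have $\delta\le\sqrt n(n\chi+1)/Z^2\le\frac34\tau$. Also $\sqrt{\mu^0}/\min_kp_k^0=Z$. Proposition 4.4 gives
$$\mathcal O\big(\sqrt{1+\kappa}\,n^{3/2}\log(2n(1+\kappa)X)\big)\tag{10}$$
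iterations, in $\mathcal O(n)$ rounds and with $\mathcal O(n)$ splits.

*Scaling.* Replacing $(M,q)$ by $(DMD,Dq)$ preserves $\kappa$ and multiplies each $p_k$ by a number $d_k>0$ with $d_kd_{\bar k}=1$. Every such vector $d$ arises in this way. For each pair $k\ne l$ in the support of some elementary vector, the circuit-finding procedure of [11] returns the ratio $r_{kl}=|g_l/g_k|$ of one such vector. It takes $\mathcal O(n^4)$ operations in total.

Let $Y>\chi^*$. Then the system
$$r_{kl}\,d_l/d_k\le Y,\qquad r_{kl}\,d_{\bar k}/d_{\bar l}\le Y,\qquad d>0$$
is feasible, and a multiplicative shortest-path computation solves it in $\mathcal O(n^3)$ operations. Replacing $d_k$ by $\sqrt{d_k/d_{\bar k}}$ preserves the inequalities and gives $d_kd_{\bar k}=1$.

For any elementary $f$ whose support contains $k$ and $l$, the quotient $|f_l/f_k|/r_{kl}$ is invariant under scaling. It is therefore at most $Y^2$. So the scaled matrix has circuit imbalance at most $X=Y^3$.

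*Guessing.* We try $Y=Y_0,Y_0^2,Y_0^4,\dots$, where $Y_0=2n(1+\kappa)$. A trial is abandoned if an operation is undefined, if the above limits on iterations, rounds or splits are exceeded, or if its output does not solve (LCP). Every trial with $Y>\chi^*$ succeeds. The bounds (10) grow geometrically, which proves the iteration bound.

An iteration costs $\mathcal O(n^3+n^2m+nm^2)$ operations. Steps 1–3 cost $\mathcal O(n^3)$ per round, and the final transfer costs $\mathcal O(n^4)$ per trial. This proves the bound on operations.

(ii) Let $\delta_\varphi$ be the proximity measure of [1]. By Lemma 3.2 and inequality (41) there, each corrector step from the given point divides $\delta_\varphi$ by at least $16$. By Lemma 3.4 there, $\|e-\sqrt{xs/\mu^0}\|\le8\delta_\varphi$. Initially $\delta_\varphi\le1/(12+16\kappa)$. So $\mathcal O(1)$ corrector steps reach $\mathcal N(\mu^0)$.

Now perform iterations with targets $(q,(1-\theta)\mu)$. By Lemma 3.5 with $h=0$, they reach $x^Ts\le\epsilon$ within the first bound in (2). We alternate these iterations with those of part (i) and stop when either computation ends. □

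**Example 4.1.** Let $M$ be an integer $P_*(\kappa)$-matrix whose subdeterminants have modulus at most $\Delta\ge1$. By Cramer's rule, $\chi^*\le\Delta$. For known $\kappa$ and every real $q$ with $\mathcal F\neq\emptyset$, Theorem 4.5 gives $\mathcal O(\sqrt{1+\kappa}\,n^{3/2}\log(2n(1+\kappa)\Delta))$ iterations.

**Example 4.2.** A solvable linear program $\min\{c^Tx:Bx\ge d,\ x\ge0\}$ and its dual form a feasible LCP with
$$M=\begin{pmatrix}0&-B^T\\B&0\end{pmatrix},\qquad\kappa=0 .$$
After reordering the coordinates, $\ker A$ is the product of $\ker[B,\,-I]$ and its orthogonal complement. These two spaces have the same circuit imbalance, and symmetric scalings of $M$ realize all column scalings of $[B,\,-I]$. Hence $\chi^*$ is at most the number $\bar\chi^*$ of that matrix [11]. We obtain $\mathcal O(n^{3/2}\log(n+\bar\chi^*))$ iterations, a factor $n\log n$ fewer than the bound of [11].

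## 5. Conclusions and further research

For feasible $P_*(\kappa)$-LCPs with known $\kappa$, we obtained a PC IPA that terminates with an exact solution. Its iteration bound depends only on $n$, $\kappa$, $\chi^*$ and the AET function. Compared with the main theorem of [1], the class of AET functions is larger, the factor $1+\kappa$ becomes $\sqrt{1+\kappa}$, and the factor $\log(n\mu^0/\epsilon)$ is capped by $n\log(2n(1+\kappa)\chi^*)$.

The cap matters when high accuracy is required, or when $q$ is real or has a long encoding. The result does not give a polynomial algorithm for all sufficient LCPs, because $\kappa$ can be exponential in the input size. We have not analysed the bit size of intermediate numbers, optimized the constants or made numerical experiments. It remains open whether compression can be combined with the row scalings of [7] without a higher power of $n$.
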